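# Market Equilibrium in CES Economies with Taxes: A Sharp Threshold for Uniqueness and Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly connected exchange economies in which the traders have CES utilities with a fixed rational exponent $\rho\le 1$, purchases are taxed at rates up to a fixed rational $\tau$, and the revenue of each tax is shared among the traders in arbitrary prescribed proportions. If $\rho<1$ and $\rho^2(1+\tau)\le 1$, the equilibrium is unique, and an $\varepsilon$-approximate equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. If $\rho^2(1+\tau)>1$, the set of equilibria can be disconnected, and approximation to inverse polynomial accuracy is PPAD-hard. In particular, the linear exchange model is PPAD-hard for every $\tau>0$. With acyclic CES production and supply chains of length at most $L$, the threshold is $\rho^2(1+\tau)^L=1$.

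## 1 Introduction

Economists usually compute a market equilibrium in order to evaluate a policy, very often a tax or a tariff [18]. They describe households and firms by CES functions, solve the model before and after a change of rates, and compare the solutions. This procedure presupposes that there is only one equilibrium and that it can be found.

For CES exchange economies without taxes, the boundary of tractability is known. Codenotti and Varadarajan [7] gave convex programs for the exponents $-1\le\rho<0$ and $0<\rho<1$. Chen, Paparas, and Yannakakis [3] proved PPAD-hardness for every fixed rational $\rho<-1$.

Taxes add a feedback that these results do not cover. When one trader substitutes one good for another, she changes the tax revenue, and with it the incomes of other traders. This paper determines exactly how much of this feedback CES economies can tolerate in the worst case.

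**CES and ASC functions.** A CES function has the form $(\sum_j\alpha_jx_j^\rho)^{1/\rho}$, and its elasticity of substitution is $\sigma=1/(1-\rho)$. The exponent $\rho=1$ gives linear functions, and $\rho=0$ stands for Cobb-Douglas functions. We also treat the additively separable concave (ASC) functions of [7], in which each good has its own exponent, and we allow these exponents to be negative.

**Our Results.** Suppose that all traders have the same fixed rational exponent $\rho$, tax rates are at most $\tau$, and the economy is strongly connected.

- If $\rho<1$ and $\rho^2(1+\tau)\le1$, the equilibrium is unique and approximate equilibria are computable in polynomial time. This holds whatever the endowments are and whoever receives the revenue.
- If $\rho^2(1+\tau)>1$, some economies have disconnected equilibria, and computing an approximate equilibrium is PPAD-hard.

Thus the tractable interval $|\rho|\le1$ shrinks from both ends, to $|\rho|\le(1+\tau)^{-1/2}$. The critical rate is $(2\sigma-1)/(\sigma-1)^2$, which is 300% for $\sigma=2$, about 56% for $\sigma=5$, and 21% for $\sigma=11$. Strong substitutability, which makes untaxed markets easy, becomes a source of hardness. For linear utilities the critical rate is zero.

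The positive results hold more generally, for ASC traders and acyclic networks of CES firms with different exponents, under condition (1) below. Taxes compound along supply chains, and for chains of length at most $L$ we obtain the exact threshold $\rho^2(1+\tau)^L=1$ (Theorem 6).

Below the threshold, we follow each unit of money to its destination and deduce that a rescaled excess demand is monotone in the square roots of the prices. Above it, we use a chain of $k$ taxed traders. Such a chain passes on a price signal with strength $\rho^k$, while only a fraction $(1+\tau)^{-k}$ of its money reaches the market that emits the signal. Restoring the signal takes about $|\rho|^{-k}$ chains, and the resulting disturbance is quadratic in their number. It is therefore of order $(\rho^2(1+\tau))^{-k}$.

**The Model.** There are $m$ traders, $n$ *primary* goods, and a finite set of *produced* goods. Trader $i$ owns a bundle $w_i\in\mathbf R^n_+$ of primary goods, and $q_j=\sum_iw_{ij}>0$. Each produced good $a$ is made by one firm, also called $a$. An *exchange economy* has no firms.

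Traders and firms are called *buyers*. Buyer $a$ wants a nonempty set $S_a$ of goods, with coefficients $\alpha_{aj}>0$ and exponents $\rho_{aj}\le1$. Trader $i$ has the utility function

$$u_i(x)=\sum_{j\in S_i}\alpha_{ij}\,x_j^{\rho_{ij}}/\rho_{ij},$$

where $x^0/0$ is read as $\log x$. When her exponents coincide, these are CES preferences.

A firm has a single exponent $\rho_{aj}=\rho_a$ and produces $(\sum_j\alpha_{aj}x_j^{\rho_a})^{1/\rho_a}$ units. If $\rho_a=0$, it produces $\prod_jx_j^{\alpha_{aj}}$ units, where $\sum_j\alpha_{aj}=1$. Production is acyclic: each firm uses only primary goods and the products of earlier firms. Every produced good is wanted by some buyer. Nested CES utilities are obtained by treating each nest as a firm.

Buyer $a$ pays $t_{aj}\pi_j$ for a unit of good $j$, where $\pi_j$ is the price and $t_{aj}\ge1$ is the *tax factor*, that is, one plus the tax rate. The revenue of this tax is divided according to a given probability vector $\theta_{aj}$ on the traders. A government that spends its revenue is a trader without endowment.

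An *equilibrium* consists of positive prices $\pi$, incomes $M_i$, and bundles $x_a$ such that:

1. Each $x_i$ maximizes $u_i$ subject to $\sum_jt_{ij}\pi_jx_{ij}\le M_i$, and each firm maximizes its profit after taxes.
2. $M_i=\pi\cdot w_i+\sum_{a,j}\theta_{aj}(i)(t_{aj}-1)\pi_jx_{aj}$ for each trader $i$.
3. The purchases of each produced good equal its output.
4. $\sum_ax_{aj}\le q_j$ for each primary good $j$.

An *$\varepsilon$-equilibrium* is defined by replacing $q_j$ with $(1+\varepsilon)q_j$ in condition 4. This is the notion of approximation used in [3]. The computational problem is to output its primary prices. Uniqueness is always up to a common scaling of prices and incomes.

The *economy graph* has an arc from each primary good to each of its owners. It also has arcs from each buyer $a$ to the goods in $S_a$ and to the traders who receive part of a positive tax paid by $a$. A firm and its product form one vertex. **All economies in this paper have a strongly connected economy graph.**

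A *supply chain* is a sequence of purchases that starts at a buyer, passes through firms, and ends at a primary good. Its length is the number of purchases. Put $T_j=1$ for a primary good, and $T_a=\max_{j\in S_a}t_{aj}T_j$ for a buyer. Thus $T_a$ is the largest compound tax factor on a chain starting at $a$. Let $T^*=\max_aT_a$. Our condition is

$$\rho_{aj}<1\quad\text{and}\quad\rho_{aj}^2\,t_{aj}T_j\le1\qquad\text{for every buyer }a\text{ and every }j\in S_a.\tag{1}$$

**Related Results.** Our starting point is [7]; see also [4]. The square roots that we use are the variables $\pi_j^{1/(1-\rho)}$ of [7] at $\rho=-1$. Jain [12] solved the untaxed linear model in polynomial time, and Jain and Varadarajan [13] treated certain untaxed economies with CES production. For $\rho<-1$, disconnected equilibria are due to Gjerstad [10] and hardness to [3]. Our negative results concern the remaining range $0<|\rho|\le1$.

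The closest computational work on taxes is by Codenotti, Rademacher, and Varadarajan [6]. They show that taxes can disconnect the equilibria even in Fisher's model, and they give polynomial time algorithms or approximation schemes for several special settings.

Multiplicity caused by distortions goes back to Foster and Sonnenschein [9]. Kehoe and Whalley [14] tested particular tax models for uniqueness numerically, and Alvarez and Lucas [1] gave sufficient conditions in a trade model with tariffs. For uniqueness without taxes, see [16], the survey [19], and the recent paper [2]. We know of no published result that locates the boundary between polynomial time and PPAD-hardness for CES economies with taxes.

Our algorithm uses Minty's regularization of monotone operators [17] and the ellipsoid method. The latter was applied to monotone problems in [15] and to markets with gross substitutability in [5]. Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender, and Melissourgos [8].

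**Organization of this paper.** Section 2 treats economies satisfying (1). Section 3 proves the matching negative results, and Section 4 lists open questions. The proofs of four lemmas are in the Appendix.

## 2 Economies below the Threshold

Throughout this section we assume (1). We first reduce the equilibrium conditions to equations in the primary prices.

At positive prices, the first order conditions of a buyer with positive spending say that, for some $\beta_a>0$,

$$t_{aj}\pi_j\,x_{aj}^{1-\rho_{aj}}=\alpha_{aj}\beta_a\qquad\text{for all }j\in S_a.\tag{2}$$

Let $s_{aj}$ be the fraction of her spending, tax included, that goes to good $j$. For a firm that sells at unit cost, with $\sigma_a=1/(1-\rho_a)$, this fraction is

$$s_{aj}=\alpha_{aj}^{\sigma_a}(t_{aj}\pi_j/\pi_a)^{1-\sigma_a}.\tag{3}$$

Call the primary goods and the traders *terminals*. Money spent by a buyer passes through firms until it pays for a primary good or reaches a trader as tax revenue. We record its destination by a probability vector on the terminals. For a primary good $j$, let $\omega_j$ be the unit vector at $j$. For a buyer $a$, define

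$$\omega_{aj}=\frac1{t_{aj}}\,\omega_j+\Big(1-\frac1{t_{aj}}\Big)\theta_{aj},\qquad\omega_a=\sum_{j\in S_a}s_{aj}\,\omega_{aj}.$$

Let $F=\sum_iM_i\omega_i$, and let $z_j=\sum_ax_{aj}/q_j-1$ be the relative excess demand for the primary good $j$. Under conditions 1–3,

$$F_j=\pi_jq_j(1+z_j)\ \text{ for a primary good }j,\qquad F_i=M_i-\pi\cdot w_i\ \text{ for a trader }i.\tag{4}$$

**Lemma 1.** *Every positive vector $\pi$ of primary prices extends in exactly one way to prices, incomes, and bundles satisfying conditions 1–3. In this extension all buyers spend positive amounts and all firms sell at unit cost. The extension is real analytic in $\pi$. The function $z(\pi)$ is homogeneous of degree zero and satisfies Walras' law $\sum_j\pi_jq_jz_j(\pi)=0$.*

**Lemma 2.** *There is a constant $c>0$, depending on the economy, such that $\min_j\pi_j\ge c\max_j\pi_j$ whenever $z_j(\pi)\le1$ for all $j$.*

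Both lemmas are proved in the Appendix. By Walras' law, the equilibrium prices are the zeros of $z$.

### 2.1 Monotonicity of the excess demand

For each primary good put

$$y_j=\sqrt{\pi_jq_j},\qquad G_j(y)=y_j\,z_j(\pi).$$

Let the primary prices move along a smooth curve, with all other variables following as in Lemma 1. A dot denotes the derivative along the curve. Write $v_j=\dot\pi_j/\pi_j$ for every good and $v_i=\dot M_i/M_i$ for every trader. For a moving probability vector $\omega$ on the terminals and a real number $\phi$, define

$$Q(\omega,\phi)=\sum_h\big[\,2v_h\,\dot\omega(h)-(v_h-\phi)^2\,\omega(h)\big].$$

Expanding the square gives, for every real $\ell$,

$$Q(\omega,\phi+\ell)+\ell^2=Q(\omega,\phi)+2\ell\Big(\sum_hv_h\omega(h)-\phi\Big).$$

Apply this to $\omega_{aj}$ with $\ell=\ell_{aj}:=\dot s_{aj}/s_{aj}$, multiply by $s_{aj}$, and sum over $j$. Since $\sum_js_{aj}\ell_{aj}=0$, we obtain

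$$Q(\omega_a,\phi)=\sum_js_{aj}\big[Q(\omega_{aj},\phi+\ell_{aj})+\ell_{aj}^2\big].$$

The vector $\theta_{aj}$ is constant, so $Q(\theta_{aj},\cdot)\le0$. As $Q$ is linear in $\omega$, it follows that

$$Q(\omega_a,\phi)\le\sum_js_{aj}\Big[\frac{Q(\omega_j,\phi+\ell_{aj})}{t_{aj}}+\ell_{aj}^2\Big].\tag{5}$$

**Lemma 3.** *(a) For every good $j$ and every $\phi$, we have $Q(\omega_j,\phi)\le-(v_j-\phi)^2/T_j$. (b) For every trader $i$, we have $Q(\omega_i,v_i)\le0$.*

*Proof.* For a primary good, (a) holds with equality. Consider a firm $a$ whose inputs satisfy (a), and put $d_j=v_j-v_a$. Shephard's lemma gives $\sum_js_{aj}d_j=0$, and (3) gives $\ell_{aj}=(1-\sigma_a)d_j=-\rho_a\sigma_ad_j$. Hence

$$v_j-\phi-\ell_{aj}=(v_a-\phi)+\sigma_ad_j.$$

Using (5) and $t_{aj}T_j\le T_a$, we get

$$Q(\omega_a,\phi)\le-\frac{(v_a-\phi)^2}{T_a}+\Big(\rho_a^2-\frac1{T_a}\Big)\sigma_a^2\sum_js_{aj}d_j^2.$$

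The last term is nonpositive by (1). This proves (a), by induction along the order of the firms.

For (b), put $\xi_j=\dot x_{ij}/x_{ij}$. From $s_{ij}=t_{ij}\pi_jx_{ij}/M_i$ we have $\ell_{ij}=v_j+\xi_j-v_i$. Thus (5) and (a) give

$$Q(\omega_i,v_i)\le\sum_js_{ij}\Big[\ell_{ij}^2-\frac{\xi_j^2}{t_{ij}T_j}\Big].$$

By (2), the number $v_j+(1-\rho_{ij})\xi_j$ does not depend on $j$. Therefore $\ell_{ij}$ differs from $\rho_{ij}\xi_j$ by a constant. Since $\ell_{ij}$ has mean zero under the weights $s_{ij}$, we get $\sum_js_{ij}\ell_{ij}^2\le\sum_js_{ij}\rho_{ij}^2\xi_j^2$. Now (b) follows from (1). ∎

We next add up over the traders. From $F=\sum_iM_i\omega_i$ and Lemma 3(b),

$$\sum_h\big[2v_h\dot F_h-v_h^2F_h\big]=\sum_iM_i\big[Q(\omega_i,v_i)+v_i^2\big]\le\sum_iM_iv_i^2.$$

By (4), the term on the left belonging to a primary good $j$ is

$$\pi_jq_j(2v_j\dot z_j+v_j^2z_j)+\pi_jq_jv_j^2=4\dot y_j\dot G_j+\pi_jq_jv_j^2,$$

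and the term belonging to a trader $i$ is

$$M_iv_i^2+\sum_j\pi_jw_{ij}(v_i^2-2v_iv_j).$$

Substituting these expressions and using $q_j=\sum_iw_{ij}$, we arrive at

$$4\,\dot y\cdot\dot G\le-\sum_{i,j}\pi_jw_{ij}(v_i-v_j)^2\le0.$$

Integrating along a segment in the variables $y$ proves the following theorem.

**Theorem 1.** *Under (1), $(y-y')\cdot(G(y)-G(y'))\le0$ for all positive vectors $y,y'$.*

### 2.2 Existence and uniqueness

Note that $y\cdot G(y)=0$ and $G_j(y)\ge-y_j$. For $0<\varepsilon<1$, define

$$G^\varepsilon(y)=G(y)+\varepsilon(\mathbf 1-y),\qquad Y=[\varepsilon/3,\,n+1]^n.$$

By Brouwer's theorem, some $y^*\in Y$ equals the projection of $y^*+G^\varepsilon(y^*)$ onto $Y$. If $y_j^*=\varepsilon/3$, then $G_j^\varepsilon(y^*)\ge\varepsilon-(1+\varepsilon)\varepsilon/3>0$, which is impossible at such a fixed point. So no coordinate is at its lower bound, and $G^\varepsilon(y^*)\ge0$. Then

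$$0\le y^*\cdot G^\varepsilon(y^*)=\varepsilon\Big(\sum_jy_j^*-\|y^*\|^2\Big),$$

which gives $\|y^*\|\le\sqrt n$. Hence $y^*$ is interior to $Y$, and $G^\varepsilon(y^*)=0$. This equation reads $z_j=\varepsilon-\varepsilon/y_j^*$. It implies $z_j<\varepsilon$ and, because $z_j\ge-1$, also $y^*_j\ge\varepsilon/2$.

Let $\varepsilon\to0$. By Lemma 2, the normalized prices have a positive limit point. There $z\le0$, so this point is an equilibrium.

By Theorem 1, a zero $y$ of $G$ satisfies $(y'-y)\cdot G(y')\le0$ for every positive $y'$. Conversely, these inequalities imply $G(y)=0$, as we see by letting $y'$ approach $y$ from each direction. The inequalities are linear in $y$, so the zeros of $G$ form a convex set. This step is Minty's argument [17].

Suppose that $G$ has two distinct zeros with coordinate sum 1. Then $G$ vanishes on the segment between them. Being analytic, it vanishes on the whole intersection of their line with the positive orthant. At an end of this intersection some coordinate tends to zero, contradicting Lemma 2. We have proved:

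**Theorem 2.** *An economy satisfying (1) has exactly one equilibrium.*

### 2.3 A polynomial time algorithm

The data are rational. As in [3], the numerators and denominators of the exponents are written in unary, and all other numbers in binary. In this subsection, "polynomial" means polynomial in the input size, $T^*$, and $\log(1/\varepsilon)$. If no exponent is zero, (1) already bounds $T^*$ by a polynomial in the input size.

**Lemma 4.** *On $Y$, the function $G^\varepsilon$ has a Lipschitz constant $\Lambda$ with $\log\Lambda$ polynomial. At a rational point it can be evaluated to within $2^{-b}$ in time polynomial also in $b$ and in the length of the point.*

The proof is in the Appendix. We run the central-cut ellipsoid method, in its finite precision form [11, Section 3.2], starting from a ball that contains $Y$. If the current center $y$ lies outside $Y$, we cut with a violated bound. Otherwise we compute a vector $g$ with $\|g-G^\varepsilon(y)\|\le\eta$, where $\eta\le\varepsilon/6$ is chosen below.

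If $\|g\|\le\varepsilon/2$, we stop. In this case $G_j^\varepsilon(y)\le\varepsilon$, which is equivalent to $z_j\le\varepsilon$. We output the prices $y_j^2/q_j$.

Otherwise $\|G^\varepsilon(y)\|\ge\varepsilon/4$, and so $\|y-y^*\|\ge\varepsilon/(4\Lambda)$. Theorem 1 gives

$$G^\varepsilon(y)\cdot(y^*-y)\ge\varepsilon\|y-y^*\|^2\ge\frac{\varepsilon^3}{16\Lambda^2}.$$

Also $\|G^\varepsilon(y)\|\le\Lambda\operatorname{diam}Y$. We can therefore fix $\eta$, with $\log(1/\eta)$ polynomial, so that $g\cdot(y'-y)>0$ for all $y'$ within distance $\eta$ of $y^*$. We cut with this inequality.

The ball of radius $\eta$ around $y^*$ lies in $Y$ and survives every cut. The volume bound of the ellipsoid method forces the procedure to stop after polynomially many steps.

**Theorem 3.** *For economies satisfying (1), an $\varepsilon$-equilibrium can be computed in time polynomial in the input size, $T^*$, and $\log(1/\varepsilon)$.*

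## 3 Economies above the Threshold

In Sections 3.1–3.4 we fix rational numbers $\rho$ and $T$ with $0<|\rho|\le1$ and $\rho^2T>1$. We build exchange economies in which every exponent is $\rho$ and every tax factor is $1$ or $T$.

Let $d$ be the denominator of $\rho$. After lowering $T$ slightly, we may assume that it is the $d$-th power of a rational number. The parameter $W$ below will be the $d$-th power of a positive integer, so all coefficients will be rational. Purchases are untaxed unless stated otherwise.

There is a reference good $o$, and the *level* of a good $b$ is $\operatorname{lev}(b)=\log_T(\pi_o/\pi_b)$.

### 3.1 Valves

A *valve* moves money from a source good $a$ to a target good $a'$, at a rate governed by the level of a control good $b\ne o$. It has an integer threshold $\kappa$. The even integer $k$ and the number $W$ are common to all valves.

Put $g_0=a$, and introduce new goods $g_1,\dots,g_k$ and the following traders.

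- For $0\le j<k$, trader $A_j$ owns $W$ units of $g_j$. She wants $g_j$ with coefficient $W^{1-\rho}$ and $g_{j+1}$ with coefficient 1. Her purchase of $g_{j+1}$ has tax factor $T$, and the revenue goes to $C$.
- Trader $C$ owns nothing and wants only $a'$.
- Trader $B$ owns one unit of $g_k$ and wants $b$ and $o$. One of her tax factors $t_b,t_o$ is $T$ and the other is 1. Her coefficients are $(T^{-\kappa}t_b)^\rho$ for $b$ and $t_o^\rho$ for $o$. The revenue goes to $B'$.
- Trader $B'$ owns nothing and wants only $g_k$.

If $B$ spends the fraction $s$ of her budget on the taxed good, then $B'$ buys $(1-1/T)s$ units of $g_k$. The amount left for $A_{k-1}$ is

$$\lambda_k=1-(1-1/T)s=T^{-r}.$$

We call $r\in[0,1]$ the *reading* of the valve. It increases from 0 to 1 as $s$ does.

For $\rho<1$, the ratio of $B$'s spending on $b$ to her spending on $o$ is $T^{(\sigma-1)(\operatorname{lev}(b)-\kappa)}$, where $\sigma\ne1$. For $\rho=1$, she buys only $b$ if $\operatorname{lev}(b)>\kappa$, and only $o$ if $\operatorname{lev}(b)<\kappa$. Hence there is an integer $D\ge2$, depending only on $\rho$ and $T$, such that one choice of the taxed good gives

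$$\operatorname{lev}(b)\ge\kappa+D\ \Rightarrow\ r\ge0.99,\qquad\operatorname{lev}(b)\le\kappa-D\ \Rightarrow\ r\le0.01.\tag{6}$$

Such a valve is *direct*. The other choice gives an *inverting* valve, for which the two conclusions in (6) are exchanged.

Put $\gamma=T^{-k}$, and let $K$ be the least even integer with $K\rho^k\ge20D$. Then $K\rho^k\le20D+2$, and so

$$K^2\gamma\le(20D+2)^2(\rho^2T)^{-k}.$$

Because $\rho^2T>1$, we can fix an even $k\ge2$ such that

$$24K^2\gamma\le(1-1/T)\,T^{-20D-2}.\tag{7}$$

Let $p_j$ be the price of $g_j$. For $j<k$, let $\lambda_j\in[0,W]$ be the net amount of $g_j$ sold by $A_j$, and let $x_{j+1}$ be the amount of $g_{j+1}$ that she buys. Put $f_j=p_j\lambda_j$ for $0\le j\le k$. The budget equation of $A_j$ is

$$f_j=T\,p_{j+1}x_{j+1}.\tag{8}$$

The purchases of $B$ have value $f_k$ net of tax.

With $u=Tp_{j+1}/p_j$, the demand of $A_j$ is $x_{j+1}=W/(Wu^\sigma+u)$ if $\rho<1$. It is $W/u$ if $\rho=1$ and $u<1$. In both cases it tends to infinity as $u\to0$. Thus there is a constant $c_W\in(0,1]$ such that

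$$x_{j+1}\le2W\ \Rightarrow\ p_{j+1}\ge c_Wp_j.\tag{9}$$

**Lemma 5.** *There are constants $W$ and $\delta\in(0,\gamma/k]$ with the following property. Suppose that $p_0\le1$, that the traders $A_j$ choose optimal bundles, and that $x_j\le2W$ and $p_j|x_j-\lambda_j|\le\delta$ for $1\le j\le k$. Then*

$$|f_0-p_0T^{-\rho^kr}|\le\gamma,\qquad f_k\le3\gamma,$$

*and the income of $C$ differs from $f_0$ by at most $4\gamma$.*

The proof is in the Appendix. We fix these values of $W$ and $\delta$. All the constants chosen so far depend only on $\rho$ and $T$.

### 3.2 Ladders

One valve changes a flow of money only slightly, so we put $K$ of them in series.

A *ladder* consists of $a_0=o$ and new goods $a_1,\dots,a_K$, the last of which is its *top*. For each $1\le l\le K$ it contains a valve from $a_{l-1}$ to $a_l$, and a trader who owns one unit of $a_l$ and wants only $a_{l-1}$.

A *ladder economy* consists of $N$ ladders that share the good $o$. Every control good is the top of a ladder, and each top controls at most $2K$ valves. The economy has size $O(N)$, up to the encoding of indices. It is strongly connected, since every vertex lies on a closed walk through $o$.

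**Lemma 6.** *There is a constant $c_0>0$ such that, in every $\varepsilon$-equilibrium of a ladder economy with $\varepsilon\le c_0/N^2$, each ladder satisfies*

$$|\operatorname{lev}(a_K)-20D\,\bar r|\le3,$$

*where $\bar r$ is the mean reading of its valves. This remains true if the traders $B$ divide their budgets arbitrarily instead of optimally.*

*Proof.* Scale the prices so that the largest price of any good $a_l$ in any ladder, including $o$, is 1. Take $c_0\le1$, so that every good has demand at most twice its supply.

A trader $B$ spends her income $p_k$ on two goods with price at most 1 and supply $O(N)$. Hence $p_k=O(N)$, and by (9) all prices are $O(N)$. The total supply therefore has value $O(N^2)$.

Every budget is exhausted, so the values of the excess demands sum to zero. The positive ones sum to at most $\varepsilon\cdot O(N^2)$. For small $c_0$, each of these values thus lies in $[-\delta,\delta]$, and Lemma 5 applies to every valve.

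Fix a ladder. Let $P_l$ be the price of $a_l$. For its $l$-th valve, let $r_l$ be the reading, $E_l$ the value of $f_0$, and $I_l$ the income of $C$. Put $J_l=E_l-P_l$. For $1\le l<K$, the excess demand for $a_l$ has value

$$I_l+P_{l+1}-P_l-E_{l+1}=(I_l-E_l)+J_l-J_{l+1}.$$

Hence $|J_l-J_{l+1}|\le5\gamma$.

The excess demand for $a_K$ has value $I_K-P_K$ plus the purchases of at most $2K$ traders $B$, each worth at most $3\gamma$. Hence $|J_K|\le5\gamma+6K\gamma$, and so $|J_l|\le11K\gamma$ for all $l$.

Put $\mu_l=T^{-\rho^kr_l}$, which is at most 1 because $k$ is even. Lemma 5 now gives $|P_l-\mu_lP_{l-1}|\le12K\gamma$, and therefore

$$|P_l-\pi_o\,\mu_1\cdots\mu_l|\le12K^2\gamma\le\tfrac12.$$

This holds in all ladders. By our scaling, it forces $\pi_o\ge1/2$. Taking $l=K$ and using (7), we find

$$\big|P_K/\pi_o-T^{-K\rho^k\bar r}\big|\le24K^2\gamma\le(1-1/T)\,T^{-K\rho^k\bar r}.$$

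Since $2-1/T\le T$, the level of $a_K$ is within 1 of $K\rho^k\bar r$. That number is within 2 of $20D\bar r$. ∎

**Lemma 7.** *Prescribe a reading for each valve of a ladder economy, and let the traders $B$ divide their budgets accordingly. The economy so modified has an equilibrium whose prices depend continuously on the readings.*

*Proof.* Consider one valve. For $\rho<1$, equations (2) and (8) show that $A_j$ chooses optimally exactly when she exhausts her budget and

$$\lambda_j(1-\lambda_j/W)^{\rho-1}=x_{j+1}^\rho.\tag{10}$$

The left side increases from 0 to infinity on $(0,W)$. Thus (10) defines a continuous function $\lambda_j=\psi_W(x_{j+1})$. For $\rho=1$, every optimal choice satisfies $\lambda_j=\psi_W(x_{j+1})$ with $\psi_W(x)=\min(x,W)$.

Starting from $\lambda_k=T^{-r}$, set $x_{j+1}=\lambda_{j+1}$ and $\lambda_j=\psi_W(\lambda_{j+1})$, and define $p_{j+1}/p_j$ by (8). Then every $A_j$ optimizes, and the markets for $g_1,\dots,g_k$ clear. The valve sells the value $\lambda_0\pi_a$ of its source. It spends the fraction $1-\gamma$ of this on its target, and the rest on $b$ and $o$.

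Every flow of money between the remaining goods is now proportional to the price of the good that it leaves, with a rate continuous in the readings. The rates between consecutive goods of a ladder are positive in both directions. Clearing these markets means finding the stationary vector of an irreducible continuous-time Markov chain. That vector is positive, unique up to scaling, and continuous in the rates. ∎

Map each vector of readings to the set of readings that are optimal for the traders $B$ at the prices of Lemma 7. This correspondence has a closed graph, and its values are products of nonempty intervals. By Kakutani's theorem, every ladder economy has an equilibrium, including when $\rho=1$.

### 3.3 PPAD-hardness

An instance of Pure-Circuit consists of nodes and gates, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node so that the following rules hold.

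- **NOT.** If the input is 0 or 1, the output is its negation.
- **NOR.** If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- **PURIFY.** At least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when each node is the input of exactly one gate [8, Corollary 2.3].

Given such an instance, we build one ladder for each node and identify the node with the top of its ladder. The valves of the ladder are chosen as follows.

| The node is | Its $K$ valves are | Controlled by | Threshold |
|---|---|---|---|
| the output of NOT | inverting | the input | $14D$ |
| the output of NOR | inverting | each input, for $K/2$ valves | $14D$ |
| the first output of PURIFY | direct | the input | $13D$ |
| the second output of PURIFY | direct | the input | $15D$ |

Each top controls at most $2K$ valves. Take an $\varepsilon$-equilibrium with $\varepsilon\le c_0/N^2$. Give a node the value 0 if its level is at most $12D$, the value 1 if its level is at least $16D$, and the value $\bot$ otherwise.

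By Lemma 6 and $D\ge2$, a node has value 1 if $\bar r\ge0.99$, and value 0 if $\bar r\le0.505$. Together with (6), this verifies the NOT and NOR gates.

Consider a PURIFY gate. If the input has value 0, all readings of both outputs are at most $0.01$. If it has value 1, they are all at least $0.99$. In any case, either the input level is at least $14D$ and the first output is 1, or it is at most $14D$ and the second output is 0. So the assignment is a solution.

**Theorem 4.** *Fix rational $\rho$ and $T$ with $0<|\rho|\le1$ and $\rho^2T>1$. Computing an $\varepsilon$-equilibrium, for inverse polynomial $\varepsilon$, is PPAD-hard for exchange economies with common exponent $\rho$ and tax factors at most $T$. This holds even if each trader wants at most two goods and pays at most one tax, whose revenue goes to one other trader.*

The hardness does not depend on the rates being different. An untaxed purchase can be given the common positive rate if we return its revenue to the buyer and multiply its coefficient by the tax factor. Her first order conditions and her net budget stay the same.

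### 3.4 Economies with disconnected equilibria

Take a single ladder whose valves are all direct, have threshold $10D$, and are controlled by its own top. Prescribe the same reading $r$ for all of them, and consider the prices of Lemma 7.

If $r\le0.01$, Lemma 6 gives $\operatorname{lev}(a_K)\le0.2D+3<9D$. The optimal reading at these prices is unique, continuous in $r$, and at most $0.01$. By the intermediate value theorem, it equals $r$ for some $r\in[0,0.01]$. This is an equilibrium with $\operatorname{lev}(a_K)<9D$.

The same argument on $[0.99,1]$ gives an equilibrium with $\operatorname{lev}(a_K)\ge19.8D-3>11D$.

No equilibrium has $\operatorname{lev}(a_K)=9D$. Indeed, (6) would give $\bar r\le0.01$, and Lemma 6 would then give a level below $9D$.

**Theorem 5.** *For $\rho$ and $T$ as in Theorem 4, there is an exchange economy with common exponent $\rho$ and tax factors at most $T$ whose set of equilibrium prices is disconnected.*

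### 3.5 Supply chains

Let $\mathcal E(\rho,T,L)$ be the class of economies in which every exponent is $\rho$, every tax factor is at most $T$, and every supply chain has length at most $L$. The case $L=1$ is that of exchange economies.

**Theorem 6.** *Fix rational numbers $\rho\le1$ and $T\ge1$, and an integer $L\ge1$.*

1. *If $\rho<1$ and $\rho^2T^L\le1$, every economy in $\mathcal E(\rho,T,L)$ has a unique equilibrium. An $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*
2. *If $\rho^2T^L>1$, the class contains an economy whose set of equilibrium prices is disconnected. Computing an $\varepsilon$-equilibrium in the class, for inverse polynomial $\varepsilon$, is PPAD-hard.*

*Proof.* Since $T^*\le T^L$, the first part follows from Theorems 2 and 3.

For $\rho<-1$, the second part holds without taxes or firms. Gjerstad [10] gives two-trader economies with disconnected equilibria for every such $\rho$ (see also [7, Section 2.3]). PPAD-hardness at inverse polynomial accuracy, for strongly connected exchange economies with any fixed rational $\rho<-1$, is [3, Theorem 6].

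Now let $0<|\rho|\le1$. Choose $T_0\le T$, the $d$-th power of a rational number, with $\rho^2T_0^L>1$. Build the economies of Theorems 4 and 5 with tax factor $T_0^L$. Route each taxed purchase through $L-1$ new firms, each of which turns a unit of its only input into a unit of output. Give each of the $L$ resulting purchases the factor $T_0$, and send all their revenue to the original recipient.

If the trader buys through this chain, all its firms sell at cost. Her payment and the total revenue are then as before. If she buys nothing, profit maximization shows that she faces at most the original price after tax. Her bundle is then optimal at the original price as well. Thus each $\varepsilon$-equilibrium of the new economy gives one of the old economy with the same primary prices. The converse follows by pricing all new goods at cost. This includes $\varepsilon=0$, so both conclusions carry over. ∎

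The only case left out of Theorem 6 is $\rho=T=1$. This is the untaxed linear model, for which Jain's algorithm [12] solves exchange economies in polynomial time.

## 4 Conclusions

For CES economies with taxes, the single quantity $\rho^2(1+\tau)^L$ governs both uniqueness and the complexity of computing an equilibrium. Condition (1) can be checked from the exponents and the tax schedule, without solving the model. The threshold is a worst-case one: an economy above it may still have a unique equilibrium, and our examples become very large as the threshold is approached.

Our hard instances send different taxes to different recipients, as happens when many governments levy tariffs. We leave open the complexity when all revenue passes through a bounded number of treasuries. Our model also excludes subsidies, for which the sign argument behind (5) fails.

## References

1. F. Alvarez and R. E. Lucas, General Equilibrium Analysis of the Eaton-Kortum Model of International Trade, Journal of Monetary Economics 54 (2007).
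2. Z. Cao and S. Wang, Hilbert Elasticity, arXiv:2612.40982.
3. X. Chen, D. Paparas, and M. Yannakakis, The Complexity of Non-Monotone Markets, Journal of the ACM 64 (2017). Theorem numbers refer to arXiv:1211.4918.
4. B. Codenotti, B. McCune, S. Penumatcha, and K. Varadarajan, Market Equilibrium for CES Exchange Economies: Existence, Multiplicity, and Computation, FSTTCS 2005.
5. B. Codenotti, S. Pemmaraju, and K. Varadarajan, On the Polynomial Time Computation of Equilibria for Certain Exchange Economies, SODA 2005.
6. B. Codenotti, L. Rademacher, and K. Varadarajan, Computing Equilibrium Prices in Exchange Economies with Tax Distortions, ICALP 2006.
7. B. Codenotti and K. Varadarajan, Market Equilibrium in Exchange Economies with Some Families of Concave Utility Functions, manuscript.
8. A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, Pure-Circuit: Strong Inapproximability for PPAD, FOCS 2022; arXiv:2209.15149.
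9. E. Foster and H. Sonnenschein, Price Distortion and Economic Welfare, Econometrica 38 (1970).
10. S. Gjerstad, Multiple Equilibria in Exchange Economies with Homothetic, Nearly Identical Preferences, University of Minnesota, Discussion Paper 288 (1996).
11. M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer (1988).
12. K. Jain, A Polynomial Time Algorithm for Computing the Arrow-Debreu Market Equilibrium for Linear Utilities, FOCS 2004.
13. K. Jain and K. Varadarajan, Equilibria for Economies with Production: Constant-Returns Technologies and Production Planning Constraints, SODA 2006.
14. T. J. Kehoe and J. Whalley, Uniqueness of Equilibrium in Large-Scale Numerical General Equilibrium Models, Journal of Public Economics 28 (1985).
15. H.-J. Lüthi, On the Solution of Variational Inequalities by the Ellipsoid Method, Mathematics of Operations Research 10 (1985).
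16. A. Mas-Colell, On the Uniqueness of Equilibrium Once Again, in: Equilibrium Theory and Applications, Cambridge University Press (1991).
17. G. J. Minty, Monotone (Nonlinear) Operators in Hilbert Space, Duke Mathematical Journal 29 (1962).
18. J. B. Shoven and J. Whalley, Applying General Equilibrium, Cambridge University Press (1992).
19. A. A. Toda and K. J. Walsh, Recent Advances on Uniqueness of Competitive Equilibrium, arXiv:2402.00998.

## Appendix

### Proof of Lemma 1

Consider any extension satisfying conditions 1–3. Owners of primary goods have positive incomes. A trader with positive income, or a firm with positive output, buys a positive amount of every good that it wants, because all exponents are below 1. The suppliers of these goods and the recipients of the taxes then also receive positive amounts. By strong connectivity, every buyer has positive spending.

An active firm with constant returns maximizes profit exactly when it minimizes cost and sells at unit cost. This determines, in the order of the firms, all produced prices, the firms' shares, and the vectors $\omega_j$ of all goods. These are analytic in the primary prices. By induction, $\omega_j$ puts mass at least $1/T_j$ on the primary goods. Thus each $\omega_{ij}$ puts mass at most $1-1/T^*$ on the traders.

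Write $\sigma_{ij}=1/(1-\rho_{ij})$. By (2), trader $i$ spends

$$e_{ij}=(\alpha_{ij}\beta_i)^{\sigma_{ij}}(t_{ij}\pi_j)^{1-\sigma_{ij}}\tag{11}$$

on good $j$, where $\beta_i$ is determined by $\sum_je_{ij}=M_i$. Each $e_{ij}$ increases with $M_i$, vanishes at $M_i=0$, and is analytic in prices and income for $M_i>0$.

Let $\Gamma(M)$ consist of the trader coordinates of $\sum_{i,j}e_{ij}\omega_{ij}$. The facts above give

$$\|\Gamma(M)-\Gamma(M')\|_1\le(1-1/T^*)\,\|M-M'\|_1.$$

Condition 2 says that $M_i=\pi\cdot w_i+\Gamma_i(M)$. By the contraction principle, this system has exactly one solution in $\mathbf R^m_+$. The traders' bundles then determine the outputs and inputs of the firms, in reverse order. This proves existence and uniqueness of the extension.

The incomes are positive by the first paragraph, and analytic by the implicit function theorem. Homogeneity follows from uniqueness. Finally, $\sum_hF_h=\sum_iM_i$, which together with (4) is Walras' law. ∎

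### Proof of Lemma 2

Scale so that the largest primary price is 1. All produced prices are then bounded above, since unit costs increase with input prices. The purchases of primary goods are bounded by hypothesis. By induction along the firms, all outputs and purchases are bounded above.

Call a quantity *large* if it is bounded below by a positive constant that depends only on the economy. An owner of a good with a large price has large spending.

Suppose that buyer $a$ has large spending. Then $\pi_jx_{aj}$ is large for some $j$. Both factors are bounded above, so both are large, and by (2) so is $\beta_a$. Applying (2) to any other $j'\in S_a$ shows that $\pi_{j'}$ and $x_{aj'}$ are large too. The firms supplying $a$ and the recipients of her taxes therefore have large spending.

Start from the good with price 1 and follow paths in the economy graph. Every primary good is reached within a bounded number of steps, so every primary price is large. ∎

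### Proof of Lemma 4

Because the exponents are written in unary, the numbers $\sigma_{aj}$, $1/\sigma_{aj}$, and $1/|\rho_{aj}|$ for $\rho_{aj}\ne0$ are polynomially bounded. Let $S=\max_{a,j}|1-\sigma_{aj}|$. On $Y$, the contraction estimate in the proof of Lemma 1 gives

$$\sum_iM_i\le T^*\sum_jy_j^2\le T^*n(n+1)^2.$$

Move the primary prices so that $|v_j|\le1$. Shephard's lemma gives the same bound for produced goods. By (3), each firm satisfies $\sum_j|\dot s_{aj}|\le2S$. By induction, $\|\dot\omega_j\|_1$ is at most $2S$ times the number of firms, for every good $j$.

Differentiating (11) at fixed income gives

$$\dot e_{ij}=(1-\sigma_{ij})v_je_{ij}-\frac{\sigma_{ij}e_{ij}}{\sum_l\sigma_{il}e_{il}}\sum_l(1-\sigma_{il})v_le_{il},$$

so $\sum_j|\dot e_{ij}|\le2SM_i$. The derivative of $F=\sum_{i,j}e_{ij}\omega_{ij}$ at fixed incomes thus has $\ell_1$ norm bounded by a polynomial $P$.

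When incomes adjust, we have $\|\dot M\|_1\le T^*(P+\sum_jy_j^2)$ and $\|\dot F\|_1\le P+\|\dot M\|_1$. Since $G_j=F_j/y_j-y_j$ and $y_j\ge\varepsilon/3$, the Lipschitz bound follows.

To evaluate $G$, we work with $b'$ bits of precision, where $b'$ exceeds $b$ by a sufficiently large polynomial. We first compute the logarithms of the produced prices, the firms' shares, and the vectors $\omega_j$, in the order of the firms. These logarithms have polynomial magnitude.

Given an income $M_i\le2^{-b'}$, we replace all $e_{ij}$ by zero, at a total error of at most $2^{-b'}$. For larger incomes, $\log\beta_i$ has magnitude polynomial also in $b'$, and we find it by bisection in (11).

The incomes are obtained from $O(T^*b')$ iterations of the contraction. This amplifies the error of one evaluation by a factor of at most $T^*$. The derivative bounds above control the remaining errors. ∎

### Proof of Lemma 5

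The optimal choice of $A_j$ satisfies $\lambda_j=\psi_W(x_{j+1})$, where $\psi_W$ is defined by (10) if $\rho<1$, and $\psi_W(x)=\min(x,W)$ if $\rho=1$. This description uses only her budget and first order conditions, and holds for every $W$.

As $W\to\infty$, the function $\psi_W(x)$ tends to $x^\rho$ uniformly on compact subsets of $(0,\infty)$. We may therefore fix $W$, the $d$-th power of an integer, such that the $k$-fold iterate satisfies

$$|\psi_W^{(k)}(\lambda)-\lambda^{\rho^k}|\le\gamma/2\qquad\text{for }1/T\le\lambda\le1.$$

If $p_0\le\gamma/W$, then $f_0$ and $p_0T^{-\rho^kr}$ both lie in $[0,\gamma]$, and the first claim holds.

If $p_0>\gamma/W$, then (9) gives $p_j\ge c_W^k\gamma/W$ for all $j$, and so

$$|x_j-\lambda_j|\le\frac{\delta W}{c_W^k\gamma}.$$

The first $k$ images of $[1/T,1]$ under $\psi_W$ are compact subsets of $(0,\infty)$. The function $\psi_W$ is uniformly continuous near these sets and near $[1/T,1]$. For a small enough constant $\delta\le\gamma/k$, it follows that $|\lambda_0-\psi_W^{(k)}(\lambda_k)|\le\gamma/2$. Since $\lambda_k=T^{-r}$ and $p_0\le1$, the first claim holds in this case too. In particular, $f_0\le1+\gamma\le2$.

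By (8), we have $|f_{j+1}-f_j/T|\le\delta$ for all $j<k$. Hence

$$f_k\le T^{-k}f_0+k\delta\le3\gamma.$$

The income of $C$ is $\sum_{j<k}(f_j-f_j/T)$. It differs from the telescoping sum $f_0-f_k$ by at most $k\delta\le\gamma$, and thus from $f_0$ by at most $4\gamma$. ∎
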